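# Weak Kernel Mean Embedding Limits of Markov Decision Models: The Exact Range of Costs and Implications for Model Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saldi and Yüksel proved that discounted optimal costs converge when the transition kernels converge in the weak kernel mean embedding topology and have uniformly bounded, equicontinuous densities. These hypotheses force strong convergence. We ask what the costs can converge to when the convergence is only weak. We take finitely many actions, a bounded cost, and a limit model with a density relative to an atomless reference measure. (i) Call a policy covered if its state occupation measure is at most $C$ times the reference measure. The possible limits of the costs of covered policies form an interval. Its endpoints are the extreme values of a linear program in which decisions may depend on the next state. (ii) If the densities are uniformly bounded and equicontinuous in the next state alone, the limits of the unconstrained optimal cost fill the interval between the value of an explicit Bellman equation and the true optimal cost, except possibly for its left endpoint. (iii) The interval in (i) also determines what independent transition samples can certify. A lower confidence bound for the best covered cost that is valid for all models with densities is, at every sample size, a confidence bound for the left endpoint. An explicit valid bound converges to this endpoint.

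## 1. Weakly Convergent Models in Markov Decision Theory

A *model* with locally compact Borel state space $\mathsf X$ and finite action space $\mathsf A$ is an element of
$$\Gamma=\{p:\ p\text{ is a stochastic kernel from }\mathsf X\times\mathsf A\text{ to }\mathsf X\}.$$
Fix an atomless probability measure $\kappa$ on $\mathsf X$, and put $m=|\mathsf A|$ and $\mu=\kappa\otimes\mathsf{Unif}$. Let $\Gamma_{\rm abs}$ consist of the models of the form $p(dy|x,a)=f(y|x,a)\kappa(dy)$. Fix also a bounded Borel cost $c$, a discount factor $\beta\in(0,1)$ and an initial law $\kappa_0\ll\kappa$. Set
$$J(\pi;p)=(1-\beta)\,\mathbb E^{\pi}_{\kappa_0,p}\sum_{t\ge0}\beta^tc(x_t,a_t),\qquad J^*(p)=\inf_\pi J(\pi;p),\qquad \ell=(1-\beta)\frac{d\kappa_0}{d\kappa}.$$

Saldi and Yüksel [16] introduced weak and strong kernel mean embedding topologies on $\Gamma$. We write $p_n\rightharpoonup p$ for weak convergence with input measure $\mu$. For continuous costs and weakly continuous models, they show that $p_n\rightharpoonup p$ implies $J^*(p_n)\to J^*(p)$ if the densities are uniformly bounded and equicontinuous [16, Theorem 5.2]. Under those hypotheses, however, weak convergence is already strong [16, Theorem 4.2]. This leaves the following question.

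*If the models converge only weakly, what exactly does the limit model say about their costs?*

### 1.1. Summary of Main Results

The table lists the possible limits as the sequence $p_n\rightharpoonup p$ varies, for a fixed $p\in\Gamma_{\rm abs}$.

| Hypothesis | Quantity | Possible limits |
|---|---|---|
| Densities uniformly bounded, equicontinuous in all variables | $J^*(p_n)$ | $J^*(p)$, in the setting of [16] |
| Densities uniformly bounded, equicontinuous in the next state | $J^*(p_n)$ | $[J_\flat(p),J^*(p)]$, up to the left endpoint (Theorem 4.1) |
| No regularity, $\pi_n$ covered under $p_n$ | $J(\pi_n;p_n)$ | $[J^-(p),J^+(p)]$ (Theorem 3.3) |

#### 1.1.1. Covered Policies

Weak convergence is unaffected by changes to $p_n$ on sets of vanishing $\kappa$-measure, so one has to limit the time spent in such sets. Fix $C\ge1$ with $\ell\le C$. A policy is *covered* under $p$ if
$$(1-\beta)\sum_{t\ge0}\beta^t\,\mathrm{Law}(x_t)\le C\kappa .$$
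This is the concentrability condition of offline reinforcement learning [7, 19], imposed on states. Let $J_C(p)$ be the infimum of $J(\pi;p)$ over covered policies, with $\inf\emptyset=+\infty$. If $f\le M$ and $\ell+\beta M\le C$, every policy is covered and $J_C(p)=J^*(p)$.

For bounded Borel functions $h,\tau$ on $\mathsf X$, define the temporal difference $\delta_h(x,a,y)=c(x,a)+\beta h(y)-h(x)$ and
$$D_{h,\tau}(p)=\int(\ell h+\tau)\,d\kappa-\sum_a\iint\big(\tau(x)-\min\{\ell(x)\delta_h,\,C\delta_h\}\big)^+\,p(dy|x,a)\,\kappa(dx).$$
Let $J^-(p)=\sup_{h,\tau}D_{h,\tau}(p)$, and let $-J^+(p)$ be the same quantity for the cost $-c$.

**Theorem 1.1.** *Let $p\in\Gamma_{\rm abs}$ and $v\in\mathbb R$. There are models $p_n\rightharpoonup p$ and policies $\pi_n$, covered under $p_n$, with $J(\pi_n;p_n)\to v$ if and only if $J^-(p)\le v\le J^+(p)$.*

A fuller statement is Theorem 3.3. For densities bounded above and away from zero, and $C$ large enough, Theorem 3.4 shows that $J^*(p)-J^-(p)$ is comparable to the mean negative part of the temporal difference of the optimal value function.

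The approximating models can be chosen at random so that independent samples cannot distinguish them from $p$. As a result, $J^-(p)$ is exactly the best lower bound on $J_C(p)$ that such samples can certify over $\Gamma_{\rm abs}$ (Theorem 5.1).

**Robustness and Homogenization.** The convergence results of Langen [12], Kara and Yüksel [9], and Decore, Obłój and Yüksel [5] require the kernels to converge state by state, which excludes the oscillations studied here. Our question is an analogue of the $G$-closure problem of Murat and Tartar [15], which asks for all effective behaviours compatible with a given weak limit. We know of no earlier treatment for Markov decision models.

**Offline Learning.** Foster et al. [7] prove worst-case lower bounds under concentrability, even with realizable value functions, by hiding a random subset of states. We use the same device. Sutton and Barto [18, Section 11.6] observe that the Bellman error cannot be learned when states are aliased.

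Replacing a Bellman residual by a sampled temporal difference gives a familiar biased objective [13]. Weights depending on the next state also occur in the confounding bounds of Kallus and Zhou [8]. Our results show that, when only concentrability is known, a relaxation of this kind is sharp at every model with a density. The form of Theorem 5.1 follows Donoho's one-sided inference [6] and Barber's lower bounds for regression [2].

#### 1.1.2. Regularity in the Next State

Smooth noise can make a density regular in the next state while leaving it irregular in the current state. For bounded densities of this kind we treat the unconstrained optimal cost. The lower end $J_\flat(p)$ of its range comes from the operator
$$T_\flat V(x)=\sup_{\tau\in\mathbb R}\Big\{\tau-\sum_a\int\big(\tau-c(x,a)-\beta V(y)\big)^+p(dy|x,a)\Big\}.$$

**Relation with Lookahead.** By the theory of maximally dependent variables [11], $T_\flat V(x)$ is the least value of $\mathbb E\min_a\{c(x,a)+\beta V(Y_a)\}$ over couplings of $Y_a\sim p(\cdot|x,a)$. We use this only as an interpretation. Controllers that see the outcomes before acting appear in information relaxation [4] and in learning with lookahead [14]. Here they arise as limits of ordinary controllers.

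### 1.2. Notation and Conventions

Policies may be randomized and history dependent. Densities are taken finite and jointly Borel. We write $\|\cdot\|_1$ for the norm of $L_1(\kappa)$, and
$$Ph(x,a)=\int h(y)\,p(dy|x,a),\qquad \langle\varphi\rangle_p=\sum_a\iint\varphi(x,a,y)\,p(dy|x,a)\,\kappa(dx).$$

As in [16], $k$ is a bounded continuous positive semi-definite kernel whose reproducing kernel Hilbert space $\mathcal H_k$ is a dense subspace of $C_0(\mathsf X)$. The convergence $p_n\rightharpoonup p$ means that $\langle\varphi\rangle_{p_n}\to\langle\varphi\rangle_p$ whenever $(x,a)\mapsto\varphi(x,a,\cdot)$ belongs to the separable space $L_1(\mu,\mathcal H_k)$. By [16, Theorem 3.10], it is equivalent to Young narrow convergence. In particular, the same limit then holds for every bounded Borel $\varphi$ that is continuous in $y$.

## 2. Anticipative Plans and Their Duals

**Definition 1 (Plan).** A *plan* for $p$ is a pair of Borel functions $z,r$ of $(x,a,y)$ such that
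$$0\le z\le1,\qquad \ell(x)z\le r\le Cz,\tag{2.1}$$
$$\sum_a\int z(x,a,y)\,p(dy|x,a)=1\quad\text{for }\kappa\text{-a.e. }x,\tag{2.2}$$
$$\big\langle r\,(h(x)-\beta h(y))\big\rangle_p=\int\ell h\,d\kappa\quad\text{for all bounded Borel }h.\tag{2.3}$$
Its *cost* is $\langle rc\rangle_p$.

The normalized occupation measure of a covered policy has the form $\rho(x)z(x,a)\kappa(dx)$, with $\ell\le\rho\le C$ and $\sum_az=1$. A telescoping sum gives (2.3) for $r=\rho z$. Thus every covered policy gives a plan of the same cost that does not depend on $y$.

Conversely, if a plan does not depend on $y$, then $r(x,a)\kappa(dx)$ is the occupation measure of the stationary policy $r/\sum_ar$. This is because the equation $\nu=(1-\beta)\kappa_0+\beta\nu Q$ has only one finite solution for a Markov kernel $Q$. General plans therefore extend the usual linear program [10] by letting the action probabilities and the occupation weights anticipate the next state.

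**Lemma 2.1.** *For every $p\in\Gamma$, the set of costs of plans is $[J^-(p),J^+(p)]$, and $J^-(p)=+\infty$ if there is no plan. The supremum defining $J^-(p)$ may be restricted to $h,\tau\in\mathcal H_k$. If $p_n\rightharpoonup p$, then $J^-(p)\le\liminf_nJ^-(p_n)$.*

*Proof.* The pairs satisfying (2.1) form a convex, weakly compact subset $\mathcal B$ of $L_2(\mu\otimes p)^2$. The plans form a closed convex subset, so their costs form a compact interval, possibly empty. Consider
$$\Lambda(z,r;h,\tau)=\langle r\delta_h-z\tau(x)\rangle_p+\int(\ell h+\tau)\,d\kappa .$$
Pointwise minimization gives $\min_{\mathcal B}\Lambda=D_{h,\tau}(p)$. For a plan, $\Lambda=\langle rc\rangle_p$ for all bounded Borel $h,\tau$. Hence every plan costs at least $J^-(p)$.

Conditions (2.2) and (2.3) are identities between finite measures on $\mathsf X$, and $\mathcal H_k$ separates such measures. So $\sup_{h,\tau\in\mathcal H_k}\Lambda=+\infty$ at every element of $\mathcal B$ that is not a plan.

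Since $\mathcal B$ is compact and convex, and $\Lambda$ is affine and continuous in each pair of variables, the minimax theorem [17] gives
$$\min_{\mathcal B}\ \sup_{h,\tau\in\mathcal H_k}\Lambda=\sup_{h,\tau\in\mathcal H_k}D_{h,\tau}(p).$$
The left side is the least cost of a plan, and the right side is at most $J^-(p)$. Both therefore equal $J^-(p)$. Replacing $c$ by $-c$ identifies $J^+(p)$.

For $h\in\mathcal H_k$, the integrand in $D_{h,\tau}$ is bounded and continuous in $y$. Thus $D_{h,\tau}(p_n)\to D_{h,\tau}(p)$, which proves the last claim. ∎

## 3. Limits of Costs under the Weak Kernel Mean Embedding Topology

We now realize each plan by ordinary policies in nearby models. Every state receives a rapidly varying label, which selects an action and is correlated with the next state. Transitions are then steered towards the labels that are meant to carry the occupation density $C$.

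### 3.1. Models with Hidden Labels

Since $\kappa$ is atomless, there is a Borel map $\zeta:\mathsf X\to[0,1)$ that is uniformly distributed under $\kappa$. The $n$ level sets of $\lfloor n\zeta\rfloor$ are called *cells*. Let $U_0,U_1,\dots$ be independent uniform variables on $(0,1)$, defined on an auxiliary space with probability $\mathbf P$ and expectation $\mathbf E$.

Given a Borel probability vector $(\lambda_j(x))_j$ on a finite ordered set, let $j_n(x)$ be the first $j$ with $\sum_{j'\le j}\lambda_{j'}(x)\ge U_{\lfloor n\zeta(x)\rfloor}$. Then $j_n(x)$ has law $\lambda(x)$, and labels in different cells are independent.

**Lemma 3.1.** *If $\int\sum_j\lambda_j(x)|\varphi(x,j)|\,\kappa(dx)<\infty$, then*
$$\int\varphi(x,j_n(x))\,\kappa(dx)\to\int\sum_j\lambda_j(x)\varphi(x,j)\,\kappa(dx)\quad\text{in }L_1(\mathbf P).$$

*Proof.* The right side is the mean of the left side. For bounded $\varphi$, the left side is a sum of $n$ independent terms bounded by $\sup|\varphi|/n$, so its variance tends to zero. In general, truncate $\varphi$. The mean truncation error is small uniformly in $n$. ∎

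**Theorem 3.2.** *Let $p\in\Gamma_{\rm abs}$, and let $(z,r)$ be a plan of cost $v$. There are random models $p_n\in\Gamma_{\rm abs}$ and random Borel maps $b_n:\mathsf X\to\mathsf A$ such that:*

*(a) the stationary policy $b_n$ is covered under $p_n$;*

*(b) $J(b_n;p_n)\to v$ in probability;*

*(c) for every $N$, $\mathbf E\big[(\mu\otimes p_n)^{\otimes N}\big]\to(\mu\otimes p)^{\otimes N}$ in total variation.*

*Proof.* We write $o(1)$ for random quantities that tend to zero in $L_1(\mathbf P)$. After changing the plan on a null set, (2.2) holds for every $x$.

*Step 1: Labels.* By (2.1), we can write $z=z_0+z_1$ and $r=\ell z_0+Cz_1$ with Borel $z_0,z_1\ge0$. The labels are the pairs $j=(b,i)\in\mathsf A\times\{0,1\}$. Put
$$\lambda_{b,i}(x)=\int z_i(x,b,y)\,p(dy|x,b),\qquad \lambda_b=\lambda_{b,0}+\lambda_{b,1},\qquad\theta=\sum_b\lambda_{b,1}.$$
The $\lambda_{b,i}$ sum to one. Define probability densities
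$$f^{b,i}(y|x,a)=\begin{cases}z_i(x,a,y)\,f(y|x,a)/\lambda_{a,i}(x),&a=b,\\ (1-z(x,a,y))\,f(y|x,a)/(1-\lambda_a(x)),&a\ne b,\end{cases}$$
using $f$ when the denominator vanishes. Then
$$\sum_{b,i}\lambda_{b,i}(x)f^{b,i}(y|x,a)=f(y|x,a)\qquad\mu\otimes\kappa\text{-a.e.}\tag{3.1}$$
Since $\sum_a\int r\,p(dy|x,a)=\ell+(C-\ell)\theta$, equation (2.3) says that
$$(C-\ell(y))\,\theta(y)=\beta\sum_a\int r(x,a,y)f(y|x,a)\,\kappa(dx)\quad\text{for }\kappa\text{-a.e. }y.\tag{3.2}$$

Let $j_n=(b_n,i_n)$ be the random labelling. Put $t_n=i_n/\theta$ where $\theta>0$, and $t_n=1$ elsewhere, so that $\mathbf E\,t_n(y)=1$. Set
$$w_n=\ell+(C-\ell)i_n,\qquad g_n(y|x,a)=f^{j_n(x)}(y|x,a)\,t_n(y).$$

*Step 2: Approximate balance.* Let $Z_n(x,a)=\int g_n(y|x,a)\kappa(dy)$. Then
$$|Z_n(x,a)-1|\le\sum_j\Big|\int f^j(y|x,a)t_n(y)\,\kappa(dy)-1\Big|.$$
Each term has mean at most $2$ and is $o(1)$ by Lemma 3.1. Hence
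$$Z_n(x,a)-1=o(1)\ \text{ for every }(x,a),\qquad\int|Z_n-1|\,d\mu=o(1).\tag{3.3}$$

Next let
$$I_n(y)=\beta\int w_n(x)f^{j_n(x)}(y|x,b_n(x))\,\kappa(dx),\qquad I=(C-\ell)\theta.$$
By (3.2) and Lemma 3.1, for almost every $y$ we have $\mathbf EI_n(y)=I(y)$ and $I_n(y)-I(y)=o(1)$.

If $\theta(y)>0$, then $t_n(y)\le1/\theta(y)$. So $\mathbf E\,t_n(y)|I_n(y)-I(y)|$ tends to zero and is at most $2I(y)/\theta(y)\le2C$. If $\theta(y)=0$, this expectation is zero. Since $t_nI=w_n-\ell$, dominated convergence gives
$$\Big\|\ell+\beta\int w_n(x)\,g_n(\cdot|x,b_n(x))\,\kappa(dx)-w_n\Big\|_1=o(1).\tag{3.4}$$

*Step 3: Exact balance.* We adapt the rounding of approximate couplings in [1]. Put $g_n'=g_n/\max(1,Z_n)$. By (3.3), estimate (3.4) also holds for $g_n'$. Integrating it gives $\int w_n\,d\kappa=1+o(1)$.

If $\int w_n\,d\kappa<1$, replace $w_n$ by $C$ on $\{\zeta<s\}$. Otherwise replace it by $\ell$ there. In either case choose the least $s\in[0,1]$ that makes the integral equal to one. This is possible because $\int\ell\,d\kappa<1\le C$. The resulting density $\rho_n$ satisfies $\rho_n(x)\in\{\ell(x),C\}$ and $\|\rho_n-w_n\|_1=o(1)$. Put
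$$\nu_n=\frac{\rho_n-\ell}{\beta},\qquad\sigma_n(y)=\int\rho_n(x)\,g_n'(y|x,b_n(x))\,\kappa(dx),\qquad e_n=(\nu_n-\sigma_n)^+.$$
Then $\nu_n$ is a probability density and $\|\sigma_n-\nu_n\|_1=o(1)$.

When $a=b_n(x)$, $\rho_n(x)>0$ and $\sigma_n(y)>\nu_n(y)$, multiply $g_n'(y|x,a)$ by $\nu_n(y)/\sigma_n(y)$. Leave it unchanged otherwise, and call the result $g_n''$. The mass $\varepsilon_n(x)\in[0,1]$ removed at $x$ satisfies
$$\int\rho_n\varepsilon_n\,d\kappa=\|(\sigma_n-\nu_n)^+\|_1=o(1).$$
Where $\varepsilon_n>0$, the density $\rho_n$ is at least the fixed positive function $\ell+C1_{\{\ell=0\}}$. Thus $\varepsilon_n\to0$ in $\mathbf P\otimes\kappa$-measure. Together with (3.3), this shows that the deficit
$$d_n(x,a)=1-\int g_n''(y|x,a)\,\kappa(dy)\in[0,1]$$
satisfies $\int d_n\,d\mu=o(1)$. Define $p_n$ by the density
$$f_n(y|x,a)=g_n''(y|x,a)+d_n(x,a)\,\frac{e_n(y)}{\|e_n\|_1},\tag{3.5}$$
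reading the fraction as $1$ if $\|e_n\|_1=0$. Then
$$\|f_n-g_n'\|_{L_1(\mu\otimes\kappa)}=o(1).\tag{3.6}$$

By construction,
$$\int\rho_n(x)\,g_n''(\cdot|x,b_n(x))\,\kappa(dx)=\min(\sigma_n,\nu_n),\qquad\int\rho_n(x)\,d_n(x,b_n(x))\,\kappa(dx)=\|e_n\|_1.\tag{3.7}$$
Therefore $\rho_n=\ell+\beta\int\rho_n(x)f_n(\cdot|x,b_n(x))\kappa(dx)$ almost everywhere. So $\rho_n\kappa$ is the state occupation measure of $b_n$ under $p_n$, which proves (a). By Lemma 3.1,
$$J(b_n;p_n)=\int w_n(x)\,c(x,b_n(x))\,\kappa(dx)+o(1)=\langle rc\rangle_p+o(1),$$
which proves (b).

*Step 4: The law of a sample.* Relative to $(\mu\otimes\kappa)^{\otimes N}$, the mixture in (c) has density $\mathbf E\prod_{l\le N}f_n(y_l|x_l,a_l)$. Both $f_n$ and $g_n'$ have integral at most one. By (3.6), replacing $f_n$ by $g_n'$ changes this density by a term that tends to zero in $L_1$.

Fix a sample. There are finitely many labels, so $\prod_lg_n(y_l|x_l,a_l)$ is bounded by a constant that depends only on the sample. By the first part of (3.3), replacing $g_n'$ by $g_n$ changes the expectation by a term that tends to zero pointwise.

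If the $2N$ points $x_l,y_l$ lie in different cells, then independence and (3.1) give, almost everywhere,
$$\mathbf E\prod_lg_n(y_l|x_l,a_l)=\prod_lf(y_l|x_l,a_l).$$
The remaining samples have measure at most $\binom{2N}{2}/n$. The mixture densities thus converge in measure to the probability density $\prod_lf(y_l|x_l,a_l)$. Scheffé's lemma gives (c). ∎

### 3.2. The Range of Limits

**Theorem 3.3.** *Let $p\in\Gamma_{\rm abs}$ and $v\in\mathbb R$. The following are equivalent:*

*(i) $J(\pi_n;p_n)\to v$ for some models $p_n\rightharpoonup p$ and some policies $\pi_n$ covered under $p_n$;*

*(ii) the same holds with $p_n\in\Gamma_{\rm abs}$ and $\pi_n$ deterministic and stationary;*

*(iii) $v$ is the cost of a plan for $p$;*

*(iv) $J^-(p)\le v\le J^+(p)$.*

*Moreover, $J^-(p)=\min\{\liminf_nJ_C(p_n):p_n\rightharpoonup p\}$.*

*Proof.* Lemma 2.1 gives (iii)⇔(iv), and (ii)⇒(i) is immediate. Under (i), each $\pi_n$ gives a plan for $p_n$, so $J^-(p_n)\le J(\pi_n;p_n)\le J^+(p_n)$. The semicontinuity in Lemma 2.1, applied to $c$ and $-c$, yields (iv).

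Assume (iii), and take the random models of Theorem 3.2. For bounded Borel $\varphi$, part (c) with $N=1,2$ shows that the first two moments of $\langle\varphi\rangle_{p_n}$ converge to $\langle\varphi\rangle_p$ and $\langle\varphi\rangle_p^2$. Hence $\langle\varphi\rangle_{p_n}\to\langle\varphi\rangle_p$ in probability.

Choose a countable dense set of bounded elements of $L_1(\mu,\mathcal H_k)$. Along a subsequence, almost surely, this convergence holds for all of them and $J(b_n;p_n)\to v$. Fix one such outcome. The functionals $\langle\cdot\rangle_{p_n}$ are uniformly bounded on $L_1(\mu,\mathcal H_k)$, so $p_n\rightharpoonup p$ along the subsequence. This proves (ii).

Finally, $J^-\le J_C$ and Lemma 2.1 give $J^-(p)\le\liminf_nJ_C(p_n)$ for every sequence $p_n\rightharpoonup p$. If $J^-(p)$ is finite, (ii) with $v=J^-(p)$ gives a sequence attaining equality. ∎

**Remark 1 (Strong convergence).** If $p_n\to p$ in the strong kernel mean embedding topology, with any exponent, then $P_nh\to Ph$ in $L_1(\mu)$ for $h\in\mathcal H_k$. Equation (2.3) then passes to weak$^*$ limits of the occupation densities $r_n(x,a)$. Every limit in (i) is consequently the cost of a covered policy of $p$. Anticipation is thus exactly what weak convergence adds.

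**Example 1.** Let $\kappa=\kappa_0$ be Lebesgue measure on $[0,1)$, and let $m=1$, $p(\cdot|x)=\kappa$ and $C=4$. Take $c=1_B$ with $B=[0,1/2)$, so the true cost is $1/2$. Every plan has $r\ge1-\beta$. Testing (2.3) with $1_B$ and $1_{B^c}$ confines its cost to
$$\Big[\frac{1-\beta^2}{2},\ \frac{1+\beta^2}{2}\Big].$$

For even $n$, let $S_n=\{x:\lfloor2nx\rfloor\text{ is even}\}$, the square wave set of [16, Theorem 4.1]. Let $p_n(\cdot|x)$ be uniform on $S_n\cap B$ if $x\in S_n$, and uniform on $S_n\setminus B$ otherwise. Then $p_n\rightharpoonup p$, the densities are at most $4$, and the chain stays in $B$ from time $2$ on. Its cost is the right endpoint. Exchanging $B$ and $B^c$ in the model gives the left endpoint.

### 3.3. Comparison with the True Optimal Cost

Let $V$ be the bounded solution of $V=\min_a(c+\beta PV)$, so that $J^*(p)=\int\ell V\,d\kappa$. Put
$$\Delta=\big\langle(V(x)-c(x,a)-\beta V(y))^+\big\rangle_p .$$

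**Assumption 1.** The density of $p$ satisfies $0<M_0\le f\le M$, and $\ell+3M\le C$.

Under this assumption $M_0\le1\le M$, and every policy is covered under $p$.

**Theorem 3.4.** *Suppose that Assumption 1 holds.*

*(a) We have $\ \dfrac{\beta M_0}{3m^2M}\,\Delta\le J^*(p)-J^-(p)\le C\Delta$.*

*(b) For $J^-(p)<v<J^+(p)$, the models in Theorem 3.3(ii) can be chosen with densities bounded uniformly in $n$, by a constant that may depend on $v$.*

*Proof.* (a) By (2.3), a plan has cost $J^*(p)+\langle r\delta_V\rangle_p$. This is at least $J^*(p)-C\Delta$.

For the other bound, let $\pi^*$ be a Borel minimizer in the Bellman equation. Put $\chi=1_{\{\delta_V<0\}}$ and $\varepsilon=\beta M_0/(3mM)$. Set $z=\chi/m$ for $a\ne\pi^*(x)$. For $a=\pi^*(x)$ set $z=s(x)$, where $s(x)\in[1/m,1]$ is determined by (2.2). Let $\eta(x)=\sum_a\int z\chi\,p(dy|x,a)\in[0,1]$. For a probability density $\rho$, define
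$$r_\rho=z\,\big(\rho(x)+\varepsilon(\chi-\eta(x))\big),\qquad\Phi\rho(y)=\ell(y)+\beta\sum_a\int r_\rho(x,a,y)f(y|x,a)\,\kappa(dx).$$

The function $\sum_azf$ is a transition density with values in $[M_0/m,2M]$. Hence $\Phi\rho$ has integral one, and
$$\varepsilon\le\beta\Big(\frac{M_0}{m}-2M\varepsilon\Big)\le\Phi\rho-\ell\le2M(1+\varepsilon)\le3M-\varepsilon.$$
So $\Phi$ is a $\beta$-contraction of the probability densities in $L_1(\kappa)$. Its fixed point satisfies $\ell+\varepsilon\le\rho\le C-\varepsilon$. Since $\sum_a\int r_\rho\,p(dy|x,a)=\rho(x)$, the pair $(z,r_\rho)$ is a plan.

For $a=\pi^*(x)$, the conditional mean of $\delta_V$ is zero, so
$$\int r_\rho\delta_V\,p(dy|x,a)=-s(x)\,\varepsilon\int(-\delta_V)^+\,p(dy|x,a).$$
For the other actions, $r_\rho$ vanishes where $\delta_V\ge0$ and is at least $\varepsilon/m$ elsewhere. Thus $\langle r_\rho\delta_V\rangle_p\le-\varepsilon\Delta/m$, as required.

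(b) The uniformly randomized policy has state occupation density between $\ell+\beta M_0$ and $\ell+M$. As $v$ is interior, it is the cost of a mixture $(z,r)$ of two plans, one of which is the plan of this policy and has weight $\gamma>0$. With $C'=C-\gamma M/m$, we have
$$r-\ell z\ge\gamma\beta M_0/m,\qquad C'z-r\ge\gamma M/m.$$

Run the construction of Theorem 3.2 with $C'$ in place of $C$. Now $z_0$ and $z_1$ are bounded away from zero. So are all denominators used in Step 1, and hence $g_n\le K$ for a constant $K$. Replace (3.5) by
$$f_n=g_n''+d_n\le K+1.$$
Estimate (3.6), and therefore conclusion (c), still hold.

Let $\tilde\rho_n$ be the occupation density of $b_n$ in this model. By (3.7), $\rho_n$ solves its balance equation up to an $L_1$ error of at most $2\|e_n\|_1$. Hence $\|\tilde\rho_n-\rho_n\|_1\le2\|e_n\|_1/(1-\beta)$. Using (3.7) again,
$$\tilde\rho_n\le\rho_n+\|e_n\|_1+(K+1)\|\tilde\rho_n-\rho_n\|_1\le C'+o(1).$$
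Choose the subsequence in the proof of Theorem 3.3 so that also $\|e_n\|_1\to0$ almost surely. Then $b_n$ is eventually covered with constant $C$, and its cost tends to $v$. ∎

## 4. An Effective Bellman Equation under Regularity in the Next State

The constant $C$ plays no role in this section. Call a family of models *regular in the next state* if their densities are uniformly bounded and the functions $y\mapsto f(y|x,a)$ are equicontinuous, as $(x,a)$ and the model vary. Only measurability in $x$ is required.

Let $TW=\min_a(c+\beta PW)$. The operator $T_\flat$ of Section 1.1.2 is monotone and satisfies $T_\flat(W+s)=T_\flat W+\beta s$ for constants $s$. Keeping only one term of its sum shows that $T_\flat W\le TW$. It is therefore a contraction on bounded Borel functions, with fixed point $V_\flat\le V$. Put $J_\flat(p)=\int\ell V_\flat\,d\kappa$.

**Theorem 4.1.** *Let $p$ be regular in the next state. Consider all sequences $p_n\rightharpoonup p$ that are regular in the next state. Every limit point of $J^*(p_n)$ lies in $[J_\flat(p),J^*(p)]$. Every point of this interval, except possibly $J_\flat(p)$, is the limit for some such sequence.*

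*Proof.* Let $T_n$ and $V_n$ be the Bellman operator and value function of $p_n$. The densities are uniformly bounded, so $p_n\rightharpoonup p$ implies $f_n\to f$ weak$^*$ in $L_\infty(\mu\otimes\kappa)$. From any subsequence, extract a further one along which $V_n\to W$ weak$^*$ in $L_\infty(\kappa)$. Then $J^*(p_n)\to\int\ell W\,d\kappa$.

By the Arzelà–Ascoli theorem and dominated convergence, the functions $f_n(\cdot|x,a)$ form a relatively compact subset of $L_1(\kappa)$. Hence $P_n(V_n-W)\to0$ uniformly, and so
$$V_n-T_nW\to0\quad\text{uniformly}.\tag{4.1}$$
For each action $b$ and each rational $\tau$,
$$\tau-\sum_a\int(\tau-c(x,a)-\beta W(y))^+\,p_n(dy|x,a)\le T_nW(x)\le c(x,b)+\beta P_nW(x,b).$$
Taking weak$^*$ limits gives $T_\flat W\le W\le TW$ almost everywhere. Since $p\in\Gamma_{\rm abs}$, both operators are monotone contractions on $L_\infty(\kappa)$. Thus $V_\flat\le W\le V$, which proves the first claim.

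The constant sequence attains $J^*(p)$. If $m=1$, then $T_\flat=T$ and nothing remains to prove. Let $m\ge2$, $f\le M$ and $\varepsilon>0$. Choose $g\in C_b(\mathsf X)$ with $\|g-V_\flat\|_1\le\varepsilon$. With $\psi(u)=(1+e^{-u})^{-1}$, put
$$z(x,a,y)=\psi\Big(\frac{\tau(x)-c(x,a)-\beta g(y)}{\varepsilon}\Big),$$
where $\tau(x)$ is determined by (2.2). The left side of (2.2) increases strictly and continuously from $0$ to $m$ with $\tau(x)$, so $\tau$ is well defined and Borel. It is bounded because $c$ and $g$ are. Hence $z$ stays away from $0$ and $1$, and it is equicontinuous in $y$.

Define the monotone contraction
$$T_zW(x)=\sum_a\int z(x,a,y)\,\big(c(x,a)+\beta W(y)\big)\,p(dy|x,a).$$
The inequality $u^+-u\psi(u/\varepsilon)\le\varepsilon$ gives $T_zg\le T_\flat g+m\varepsilon$. Replacing $g$ by $V_\flat$ changes each side by at most $mM\varepsilon$. Therefore
$$T_zV_\flat\le V_\flat+3mM\varepsilon.\tag{4.2}$$

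Put $\lambda_a(x)=\int z\,p(dy|x,a)$. Define $f^b(y|x,a)$ to be $zf/\lambda_a$ if $a=b$, and $(1-z)f/(1-\lambda_a)$ otherwise. Then $\sum_b\lambda_bf^b=f$. By Lemma 3.1 and separability of $L_1(\kappa)$, there are nonrandom maps $b_n$ with $1_{\{b_n=b\}}\to\lambda_b$ weak$^*$ for every $b$. The densities
$$f_n(y|x,a)=f^{b_n(x)}(y|x,a)$$
define a sequence $p_n\rightharpoonup p$ that is regular in the next state.

Let $W$ be a weak$^*$ limit point of its value functions. Bound the minimum in (4.1) by its value at the action $b_n(x)$, and pass to the limit. This gives $W\le T_zW$. By (4.2), $W\le V_\flat+3mM\varepsilon/(1-\beta)$, and so
$$\limsup_nJ^*(p_n)\le J_\flat(p)+3mM\varepsilon.$$

Given $J_\flat(p)<v<J^*(p)$, choose $\varepsilon$ so that the right side is below $v$. The map $s\mapsto J^*((1-s)p+sp_n)$ is continuous on $[0,1]$, so for large $n$ it equals $v$ at some $s_n$. The models $(1-s_n)p+s_np_n$ have the required properties. ∎

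**Example 2.** Let $\kappa=\kappa_0=p(\cdot|x,a)$ be Lebesgue measure on $[0,1]$, and let $c(x,a)=x$. The actions have no effect, and $J^*(p)=1/2$. Direct substitution gives $V_\flat(x)=x+\beta/(2m(1-\beta))$, so
$$J_\flat(p)=\frac{1-\beta}{2}+\frac{\beta}{2m}.$$
Weakly close models can thus promise to reduce all costs after the first by a factor arbitrarily close to $m$.

## 5. Applications

### 5.1. Confidence Bounds under Empirical Model Learning

Suppose that $\kappa,\kappa_0,c,\beta$ and $C$ are known. We observe independent transitions $(x_l,a_l,y_l)$, $l\le N$, with law $\mu\otimes p$. Write $\mathbb P_p$ for the law of the data, and fix $\alpha\in(0,1)$.

Choose a sequence $(h_j,\tau_j)_{j\ge1}$ that is dense in $\mathcal H_k\times\mathcal H_k$ for the supremum norm. Put
$$\varphi_j(x,a,y)=\int(\ell h_j+\tau_j)\,d\kappa-m\big(\tau_j(x)-\min\{\ell(x)\delta_{h_j},C\delta_{h_j}\}\big)^+,$$
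$$\widehat L_N=\max_{j\le N}\Big\{\frac1N\sum_{l\le N}\varphi_j(x_l,a_l,y_l)-\sup|\varphi_j|\,\sqrt{\frac{2\log(2^jN^2/\alpha)}{N}}\Big\}.$$

**Theorem 5.1.**

*(a) Let $N\ge1$, and let $L_N$ be a statistic with $\mathbb P_p(L_N\le J_C(p))\ge1-\alpha$ for all $p\in\Gamma_{\rm abs}$. Then*
$$\mathbb P_p\big(L_N\le J^-(p)\big)\ge1-\alpha\quad\text{for all }p\in\Gamma_{\rm abs}.$$

*(b) For every $p\in\Gamma$, we have $\mathbb P_p(\widehat L_N\le J^-(p))\ge1-\alpha$ for all $N$, and $\widehat L_N\to J^-(p)$ almost surely.*

*Proof.* (a) We may assume that $v=J^-(p)$ is finite. Apply Theorem 3.2 to a plan of cost $v$. For every outcome, $J_C(p_n)\le J(b_n;p_n)$. Hence, for $\varepsilon>0$,
$$\mathbf E\,\mathbb P_{p_n}(L_N\le v+\varepsilon)\ge(1-\alpha)\,\mathbf P\big(J(b_n;p_n)\le v+\varepsilon\big).$$
As $n\to\infty$, the left side tends to $\mathbb P_p(L_N\le v+\varepsilon)$ and the right side tends to $1-\alpha$. Now let $\varepsilon\downarrow0$.

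(b) The mean of $\varphi_j$ is $D_{h_j,\tau_j}(p)$. By Lemma 2.1 and continuity in the supremum norm, the supremum of these means is $J^-(p)$. Hoeffding's inequality [3, Theorem 2.8] and a union bound give
$$\mathbb P_p\big(\widehat L_N>J^-(p)\big)\le\alpha/N^2.$$
This proves validity. By the Borel–Cantelli lemma, it also gives $\limsup_N\widehat L_N\le J^-(p)$ almost surely. The strong law, applied for each fixed $j$, gives $\liminf_N\widehat L_N\ge J^-(p)$. ∎

### 5.2. Policy Evaluation

Take $m=1$, which describes the evaluation of a fixed policy from its transitions. Write $J(p)$ for its cost.

**Corollary 5.2.** *Suppose that $[L_N,U_N]$ contains $J(p)$ with probability at least $1-\alpha$ for every $p\in\Gamma_{\rm abs}$ under which the policy is covered. Then, for every such $p$, it contains all of $[J^-(p),J^+(p)]$ with probability at least $1-2\alpha$. There are valid intervals whose endpoints converge almost surely to $J^-(p)$ and $J^+(p)$.*

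*Proof.* Here $J_C(p)=J(p)$ if the policy is covered, and $J_C(p)=+\infty$ otherwise. Apply Theorem 5.1(a) to $c$ and $-c$. For the second claim, apply (b) to both costs with $\alpha/2$ in place of $\alpha$. ∎

Under Assumption 1, Theorem 3.4(a) shows that the limiting length is comparable to $\langle|V(y)-PV(x)|\rangle_p$.

**Remark 2 (Sampled residuals).** For $m=1$ the variable $\tau$ can be eliminated. If the policy is covered, then with $\bar\delta_h=c+\beta Ph-h$,
$$J^-(p)=\sup_h\Big\{\int\ell h\,d\kappa+\big\langle\min\{\ell\delta_h,C\delta_h\}\big\rangle_p\Big\},$$
$$J(p)=\sup_h\Big\{\int\ell h\,d\kappa+\int\min\{\ell\bar\delta_h,C\bar\delta_h\}\,d\kappa\Big\}.$$
The second formula follows from (2.3) for the true occupation density, with equality at $h=V$. Replacing the Bellman residual by the sampled temporal difference therefore loses exactly what every valid lower confidence bound must lose.

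## 6. Conclusion

For limit models with densities, the costs of covered policies under weak kernel mean embedding convergence are described exactly by anticipative plans. The same plans determine what independent transitions can certify when only concentrability is known. With bounded densities that are equicontinuous in the next state, only the choice of action can anticipate, and the operator $T_\flat$ describes the range of the optimal cost.

We have not determined the exact range of the unconstrained optimal cost under a prescribed bound $f_n\le M$ with no equicontinuity. For bounded $\ell$, Theorem 3.3 with $C=\sup\ell+\beta M$ encloses that range. Example 1 shows that both ends of this enclosure can be attained, but we do not claim this for every model.
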